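\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newenvironment{proof}[1][]
{\par\noindent{\bf Proof#1\ }}{\hfill$\Box$\par\medskip}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\fish}{J_{\rm st}}
\newcommand{\rat}[1]{#1^{(\tau)}}
\newcommand{\sif}[2]{\Sigma_{#1}^{#2}}

\title{Adjacent blocks and a dependent Central Limit Theorem
for Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Johnson: for a centred stationary
sequence with finite $(2+\delta)$th moment and mixing coefficients satisfying
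$\sum_j \alpha(j)^{\delta/(2+\delta)}<\infty$, the normalised sums, perturbed
by an independent normal, have standardised Fisher information tending to
zero. No Central Limit Theorem is assumed. The main step is to telescope
functions of two adjacent blocks in opposite directions, which shows that the
blocks are nearly independent although there is no gap between them.
Convergence in relative entropy follows under Johnson's additional
non-degeneracy and integrability conditions.
\end{abstract}

\section{Introduction and notation}

The distance of a normalised sum from the Gaussian can be measured by its
relative entropy or by its Fisher information. For independent summands this
point of view goes back to Linnik \cite{linnik}, Brown \cite{brown} and Barron
\cite{barron}. Johnson \cite{johnson} carried it over to strongly mixing
sequences. His proof combines an approximate sub-additive inequality for
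Fisher information, a continuity estimate for mixing coefficients, a stability
result for nearly linear score functions and uniform integrability of the
squared normalised sums. Here we obtain his two main theorems without any of
these.

As Johnson points out, there is a second route: take Ibragimov's weak
convergence theorem \cite{ibragimov}, and strengthen it by the smoothing
argument of Shimizu \cite{shimizu}. The difficulty then lies in Ibragimov's
theorem. Its classical proof uses truncation, Bernstein's alternating long and
short blocks, and a higher moment estimate for sums. Bolthausen's approach
\cite{bolthausen} by Stein's method avoids blocks, but uses truncation,
covariances involving four summands and a window which grows with the sample.
Gordin's method \cite{gordin} rests on a martingale approximation and the
martingale Central Limit Theorem. Rio \cite{rio2} uses Lindeberg's method, in
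which each order of a Taylor expansion needs its own dependence estimate.

We follow the second route, and our simplification is in its difficult part.
Mixing is used only to bound covariances of variables dominated by single
summands. From this we derive an inequality for adjacent blocks, after which
the short argument given by Newman \cite{newman} for FKG systems applies.

Throughout, $(X_i)_{i\in\mathbb{Z}}$ is a strictly stationary sequence of real
random variables with $\ep X_0=0$ and $\ep X_0^2<\infty$. Put $S_0=0$ and
$$ S_n=X_1+\dots+X_n,\qquad v_n=\var S_n,\qquad U_n=S_n/\sqrt n .$$
For $\tau>0$, let $\rat{Z}$ be an $N(0,\tau)$ variable independent of
everything else, let $\phi_\tau$ be its density, and let $\phi=\phi_1$. The
perturbed sums are $\rat{V}_n=U_n+\rat{Z}$. We write
$v=\sum_{j\in\mathbb{Z}}\cov(X_0,X_j)$ when this series converges.

\begin{definition}
Let $\sif{a}{b}$ be the $\sigma$-field generated by $\{X_i: a\le i\le b\}$.
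The strong mixing coefficients are
$$ \alpha(j)=\sup\left\{|\pr(A\cap B)-\pr(A)\pr(B)| :
A\in\sif{-\infty}{0},\ B\in\sif{j}{\infty}\right\},\qquad j\ge1. $$
\end{definition}

\begin{definition}
A random variable $W$ with smooth positive density $p$ has Fisher information
$J(W)=\int (p')^2/p$. If its variance is finite, its standardised Fisher
information is $\fish(W)=J(W)\var W-1$, which is non-negative by the
Cram\'er--Rao inequality.
\end{definition}

The main result is Theorem 1.4 of \cite{johnson}.

\begin{theorem}\label{thm:main}
Suppose that, for some $\delta>0$,
\begin{equation}\label{eq:hyp}
\ep|X_0|^{2+\delta}<\infty\qquad\mbox{and}\qquad
\sum_{j=1}^\infty\alpha(j)^{\delta/(2+\delta)}<\infty .
\end{equation}
Then the series defining $v$ converges absolutely, $v_n/n\to v$, and for every
$\tau>0$,
$$ \lim_{n\to\infty}\fish(\rat{V}_n)=0 .$$
\end{theorem}

The case $v=0$ is included. To pass to the relative entropy
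$D(g\|\phi)=\int g\log(g/\phi)$ we quote the classical de Bruijn identity,
which plays no part in the proof of Theorem \ref{thm:main}. The form below is
Lemma 1 of Barron \cite{barron}, after the substitution
$t=\sigma^2/(\sigma^2+\tau)$.

\begin{lemma}\label{lem:debruijn}
Let $W$ have mean zero and variance $\sigma^2\in(0,\infty)$, and write $g$ for
the density of $W/\sigma$. Then
$$ D(g\|\phi)=\frac12\int_0^\infty
\frac{\fish(W+\rat{Z})}{\sigma^2+\tau}\,d\tau ,$$
where the left side is read as $+\infty$ if there is no density.
\end{lemma}

Theorem 1.5 of \cite{johnson} now follows in the same way as it does there.

\begin{theorem}\label{thm:entropy}
Suppose that \eqref{eq:hyp} holds, that $v>0$, and that for some $N$ the
function
$$ f_N(\tau)=\sup_{n\ge N}\frac{n\fish(\rat{V}_n)}{v_n+n\tau} $$
is integrable on $(0,\infty)$. Then $S_n/\sqrt{v_n}$ has a density $g_n$ for
all large $n$, and $D(g_n\|\phi)\to0$.
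\end{theorem}

\begin{proof}
For large $n$ we have $n\ge N$ and $v_n>0$. Lemma \ref{lem:debruijn} with
$W=U_n$ gives
$$ D(g_n\|\phi)=\frac12\int_0^\infty
\frac{n\fish(\rat{V}_n)}{v_n+n\tau}\,d\tau .$$
The integrand lies between $0$ and $f_N$, so the integral is finite and $g_n$
exists. The integrand is also at most $\fish(\rat{V}_n)/\tau$, which tends to
zero by Theorem \ref{thm:main}. Dominated convergence completes the proof.
\end{proof}

Apart from elementary measure theory, the proof of Theorem \ref{thm:main} uses
only L\'evy's continuity theorem and the second order expansion of a
characteristic function. Everything else is proved below.

Our contribution is Theorem \ref{thm:block}, for which we know no earlier
reference, and the resulting proof of Ibragimov's theorem. Similar inequalities
serve as the {\em definition} of dependence in the work of Bulinski and Suquet
\cite{bulinski} and of Arab and Oliveira \cite{arab}, and the latter deduce a
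Central Limit Theorem from theirs by Newman's argument. The point here is that
the case of the inequality needed for that argument is a consequence of strong
mixing. The closest precedent for its proof is Rio \cite{rio2}, where a
function of a partial sum is telescoped in order to bound its covariance with
the next summand.

\section{Fisher information and adjacent blocks}

We combine the mixing rate and the tail of $X_0$ in a single sequence.

\begin{definition}
With $G(s)=\pr(|X_0|>s)$, define for $j,m\ge1$
$$ c_j=8\int_0^\infty s\min\{\alpha(j),G(s)\}\,ds,\qquad
\epsilon_m=\sum_{j=1}^\infty\min\left\{\frac jm,1\right\}c_j .$$
\end{definition}

If $\sum_j c_j<\infty$, then $\epsilon_m\to0$ by dominated convergence. In that
case the next theorem bounds the interaction of a block of length $m$ with the
block which follows it by $o(m)$, however long the second block is.

\begin{theorem}\label{thm:block}
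Let $f,g:\mathbb{R}\to\mathbb{R}$ be Lipschitz with constant $L$. For all
$m\ge1$ and $n\ge0$,
$$ \left|\cov\big(f(S_m),\,g(S_{m+n}-S_m)\big)\right|\le L^2m\epsilon_m .$$
\end{theorem}

We deduce this in Section \ref{sec:block} from the first part of the next
lemma. The lemma is a form of the standard covariance inequalities of Davydov
\cite{davydov} and Rio \cite{rio1}, and its proof is recalled in Section
\ref{sec:coeff}.

\begin{lemma}\label{lem:cov}\mbox{}
\begin{enumerate}
\item Let $a<b$. If the real random variables $\xi$ and $\eta$ are measurable
with respect to $\sif{-\infty}{a}$ and $\sif{b}{\infty}$ respectively, with
$|\xi|\le|X_a|$ and $|\eta|\le|X_b|$, then $|\cov(\xi,\eta)|\le c_{b-a}$.
\item If \eqref{eq:hyp} holds, then $\sum_j c_j<\infty$.
\end{enumerate}
\end{lemma}

Following Newman \cite{newman}, we now compare $S_n$ with a sum of independent
blocks of fixed length.

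\begin{proposition}\label{prop:weak}
If $\sum_j c_j<\infty$, then the series defining $v$ converges absolutely,
$v_n/n\to v$, and $U_n$ converges weakly to $N(0,v)$ (the point mass at $0$ if
$v=0$).
\end{proposition}

\begin{proof}
By Lemma \ref{lem:cov}, $|\cov(X_0,X_j)|\le c_j$ for $j\ge1$. So the series
converges absolutely, and
$$ \frac{v_n}{n}=\sum_{|j|<n}\left(1-\frac{|j|}{n}\right)\cov(X_0,X_j)\to v .$$

Let $\psi_n(\lambda)=\ep e^{i\lambda S_n}$. Apply Theorem \ref{thm:block} to
the four pairs $f,g\in\{\cos\lambda x,\sin\lambda x\}$. Since $S_{m+n}-S_m$
has the law of $S_n$, this gives
$$ |\psi_{m+n}(\lambda)-\psi_m(\lambda)\psi_n(\lambda)|
\le4\lambda^2m\epsilon_m\qquad(m\ge1,\ n\ge0). $$
Now fix $m$ and $t\in\mathbb{R}$, write $n=km+r$ with $0\le r<m$, and take
$\lambda=t/\sqrt n$. Removing the $k$ blocks one at a time, and using
$|\psi_m|\le1$, we obtain
$$ |\psi_n(\lambda)-\psi_m(\lambda)^k\psi_r(\lambda)|
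\le4k\lambda^2m\epsilon_m\le4t^2\epsilon_m .$$
As $n\to\infty$ we have $k/n\to1/m$, and $\psi_r(\lambda)\to1$ because $r$
takes finitely many values. Also $\psi_m(\lambda)=1-t^2v_m/(2n)+o(1/n)$,
because $S_m$ has mean zero and variance $v_m$. Hence
$$ \limsup_{n\to\infty}\left|\ep e^{itU_n}-e^{-t^2v_m/(2m)}\right|
\le4t^2\epsilon_m .$$
Letting $m\to\infty$ shows that $\ep e^{itU_n}\to e^{-t^2v/2}$, and L\'evy's
continuity theorem applies.
\end{proof}

After a normal perturbation, Fisher information is continuous under weak
convergence. This is known: see Shimizu \cite{shimizu}, and Wu and Verd\'u
\cite{wu} for the equivalent statement about minimum mean square error.
A recent related result is Theorem 3.1 of \cite{ye}. Fatou's lemma gives a
quick proof.

\begin{lemma}\label{lem:fatou}
If $W_n$ converges weakly to $W$, then $J(W_n+\rat{Z})\to J(W+\rat{Z})$ for
every $\tau>0$.
\end{lemma}

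\begin{proof}
The density of $W_n+\rat{Z}$ is $p_n(x)=\ep\,\phi_\tau(x-W_n)>0$, with
derivative $p_n'(x)=\ep\,\phi_\tau'(x-W_n)$. Put
$$ h(u)=\frac{\phi_\tau'(u)^2}{\phi_\tau(u)}=\frac{u^2}{\tau^2}\phi_\tau(u),
\qquad q_n(x)=\ep\,h(x-W_n),\qquad r_n=\frac{(p_n')^2}{p_n}, $$
and define $p,q,r$ from $W$ in the same way. The functions $\phi_\tau$,
$\phi_\tau'$ and $h$ are bounded and continuous, and $p>0$, so $q_n\to q$ and
$r_n\to r$ pointwise. By Cauchy--Schwarz $0\le r_n\le q_n$, and by Fubini
$\int q_n=\int q=1/\tau$. Fatou's lemma applied to $r_n$ gives
$\liminf\int r_n\ge\int r$, and applied to $q_n-r_n$ it gives
$\limsup\int r_n\le\int r$.
\end{proof}

\begin{proof}[ of Theorem \ref{thm:main}]
By the second part of Lemma \ref{lem:cov}, Proposition \ref{prop:weak}
applies. A normal variable of variance $v+\tau$ has Fisher information
$1/(v+\tau)$, so Lemma \ref{lem:fatou} gives
$$ \fish(\rat{V}_n)=\left(\frac{v_n}{n}+\tau\right)J(U_n+\rat{Z})-1
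\longrightarrow\frac{v+\tau}{v+\tau}-1=0 .$$
\end{proof}

\section{Proof of the block inequality}\label{sec:block}

We build up each block from its outer end towards the common boundary. The
increment due to $X_a$ in the left block then involves no index above $a$, and
the increment due to $X_b$ in the right block involves no index below $b$.
The two increments are therefore at distance $b-a$, even though the blocks are
adjacent.

\begin{proof}[ of Theorem \ref{thm:block}]
By scaling we may take $L=1$. For $1\le a\le m$ and $m<b\le m+n$, define
\begin{align*}
\xi_a&=f(X_1+\dots+X_a)-f(X_1+\dots+X_{a-1}),\\
\eta_b&=g(X_b+\dots+X_{m+n})-g(X_{b+1}+\dots+X_{m+n}),
\end{align*}
where empty sums are zero. Then
$$ f(S_m)=f(0)+\sum_a\xi_a,\qquad g(S_{m+n}-S_m)=g(0)+\sum_b\eta_b .$$
Here $\xi_a$ is $\sif{-\infty}{a}$-measurable with $|\xi_a|\le|X_a|$, and
$\eta_b$ is $\sif{b}{\infty}$-measurable with $|\eta_b|\le|X_b|$. At most
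$\min\{j,m\}$ of the pairs $(a,b)$ have $b-a=j$. So by Lemma \ref{lem:cov},
$$ \left|\cov\big(f(S_m),\,g(S_{m+n}-S_m)\big)\right|
\le\sum_{a,b}c_{b-a}\le\sum_{j=1}^\infty\min\{j,m\}\,c_j=m\epsilon_m .$$
\end{proof}

\section{Control of the covariances}\label{sec:coeff}

It remains to prove Lemma \ref{lem:cov}. The argument for the first part is
that of Rio \cite{rio1}, with no attempt at the best constant.

\begin{proof}[ of Lemma \ref{lem:cov}]
1. Put $j=b-a$, and suppose first that $\xi,\eta\ge0$. By Fubini,
$$ \cov(\xi,\eta)=\int_0^\infty\!\!\int_0^\infty
\big[\pr(\xi>s,\ \eta>t)-\pr(\xi>s)\pr(\eta>t)\big]\,ds\,dt .$$
By stationarity the integrand has modulus at most $\alpha(j)$. It is also the
difference of two numbers between $0$ and $\min\{G(s),G(t)\}=G(\max\{s,t\})$.
Hence
$$ |\cov(\xi,\eta)|\le\int_0^\infty\!\!\int_0^\infty
\min\{\alpha(j),G(\max\{s,t\})\}\,ds\,dt=\frac{c_j}{4} .$$
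In general, splitting $\xi$ and $\eta$ into positive and negative parts gives
four such terms.

2. Let $M=\ep|X_0|^{2+\delta}$, so that $G(s)\le Ms^{-2-\delta}$. Splitting the
integral which defines $c_j$ at any $R>0$ gives
$c_j\le4\alpha(j)R^2+8MR^{-\delta}/\delta$. If $\alpha(j)>0$, take
$R=\alpha(j)^{-1/(2+\delta)}$ to obtain
$$ c_j\le\left(4+\frac{8M}{\delta}\right)\alpha(j)^{\delta/(2+\delta)} .$$
If $\alpha(j)=0$ then $c_j=0$. Summing over $j$ completes the proof.
\end{proof}

Condition \eqref{eq:hyp} has been used only to show that $\sum_j c_j<\infty$.
Let $Q(u)=\inf\{s\ge0:G(s)\le u\}$. Since $s<Q(u)$ exactly when $u<G(s)$,
Fubini gives $c_j=4\int_0^{\alpha(j)}Q(u)^2\,du$. The same proof therefore
establishes Theorems \ref{thm:main} and \ref{thm:entropy} with \eqref{eq:hyp}
replaced by
$$ \sum_{j=1}^\infty\int_0^{\alpha(j)}Q(u)^2\,du<\infty ,$$
which is the weaker condition under which Doukhan, Massart and Rio \cite{dmr}
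proved weak convergence.

\end{document}
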